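# The Price of Latent Difficulty in Noisy Interactive Graph Search: Tight Bounds for Chains, Trees, and DAGs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy interactive graph search locates a target in a hierarchy through reachability queries whose error rates vary from node to node. Recent systems treat these rates as latent and estimate them over a stream of tasks. We ask what it costs not to know them. Consider $n$ nodes, $T$ tasks with targets drawn independently from a known prior, independent answers with error rates in $[1/4,1/2)$, and a required accuracy of 90%. The learner is given a budget $B$ that suffices to find any target when the rates are known. With $k=\max\{2,n/T\}$, we prove that the optimal worst-case ratio of the learner's queries per task to $B$ is $\Theta(\log k)$ on chains, $\Theta(k)$ on DAGs, and

$$\Theta\Big(\log k+\min\Big\{\Big(\frac{k}{\log k}\Big)^{1/3},\ \frac{\log n}{\log\log n}\Big\}\Big)$$

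on trees. In particular, noisy binary search can need $\Theta(\log^2 n)$ queries with unknown rates where $O(\log n)$ suffice with known ones. The bounds count queries only. We do not claim polynomial running time.

## 1 INTRODUCTION

Interactive graph search (IGS) labels an object by asking a crowd whether it belongs to chosen categories of a hierarchy [16]. Some of these questions are harder than others. Cong et al. [2] give every node its own error rate and assume the rates are known. Linghu et al. [12] drop this assumption. Their system, IGS-RTA, infers a latent difficulty for each node from records shared across tasks, and uses the estimates to select queries.

**Example 1.** Let the hierarchy is a chain in which most questions are hard. For each $i$ up to about $\log\log n$, every block of $4^i$ nodes hides one question that is $2^i$ times more informative than a typical one. A searcher who knows the easy questions uses the sparsest ones first and finishes in $O(\log n)$ queries. For a searcher who does not, looking for an easy question costs more than it saves, and $\Omega(\log^2 n)$ queries are needed (Section 6.2). □

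The query bound in [12] is governed by the noisiest node, so it does not measure the gain from steering toward easy nodes. Their experiments also suggest that difficulties are slow to learn: after 1,000 tasks on more than 27,000 nodes, the mean estimation error improves by only 0.01. This raises our question. *After $T$ tasks, how close can a learner come to a searcher who is told the difficulties?*

**Challenges.** When $T<n$, the learner cannot afford to measure every node and must decide which ones matter. Even when $T\approx n$, it cannot afford estimates that are all accurate at once, since a union bound costs a factor of $\log n$.

We answer the question up to constant factors, in the model of the abstract (Definitions 1 and 2). Our contributions are as follows.

- We determine the *price of latent difficulty* on chains, trees and DAGs for all $n$ and $T$ (Theorem 1). On trees it remains $\Theta(\log n)$ for $T\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$. It remains $\Omega(\log n/\log\log n)$ up to $T=n/\log^3 n$, and then falls along a cube-root law.
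- We show that $O(Nb)$ queries suffice to learn a nearly Bayes-optimal $b$-query strategy over $N$ nodes, with no logarithmic factor (Lemma 5). Thus $T\ge n$ tasks give a constant price on every DAG.
- We prove the lower bounds against all learners, including those that interleave the tasks.

**Roadmap.** Section 2 defines the problem. Section 3 develops search routines for trees, and Section 4 develops estimation routines. Section 5 assembles the learners, and Section 6 proves the lower bounds. Sections 7 and 8 cover related work and limitations, and Section 9 concludes.

## 2 PRELIMINARY

A hierarchy $H$ is a single-rooted DAG. Put $z_q(t)=1$ if node $q$ reaches the target $t$ (including $q=t$), and $z_q(t)=-1$ otherwise. A query to $q$ returns an independent $\pm1$ answer with mean $z_q(t)\theta_q$. The *bias* $\theta_q=1-2e_q\in(0,1/2]$ encodes the error rate $e_q$ and is the same in every task. In the logistic model of [12, 17], one worker of expertise $\alpha>0$ gives $\theta_q=\tanh(\alpha\beta_q/2)$, where $\beta_q$ is the inverse difficulty.

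**Definition 1 (Informed cost).** $\mathrm{OPT}(H,\theta)$ is the least $B$ such that a randomized strategy that knows $\theta$ and makes at most $B$ queries finds every target with probability at least $0.9$.

**Definition 2 (Price of latent difficulty).** A *learner* is given $H$, a prior $p$, and integers $T$ and $B$. It solves $T$ tasks whose targets are drawn independently from $p$. It is *valid* if its expected fraction of correct outputs is at least $0.9$ whenever $\mathrm{OPT}(H,\theta)\le B$. For a class $\mathcal C$ of hierarchies,

$$\rho_{\mathcal C}(n,T)=\sup_{H,\,p,\,B}\ \inf_{\text{valid learners}}\ \sup_{\theta:\,\mathrm{OPT}(H,\theta)\le B}\frac{\mathbb E[\text{total queries}]}{TB},$$

where $H\in\mathcal C$ has at most $n$ nodes.

**Theorem 1.** *For $n\ge4$, $T\ge1$ and $k=\max\{2,n/T\}$,*

$$\rho_{\rm chain}=\Theta(\log k),\qquad \rho_{\rm DAG}=\Theta(k),$$

$$\rho_{\rm tree}=\Theta\Big(\log k+\min\Big\{\Big(\frac{k}{\log k}\Big)^{1/3},\frac{\log n}{\log\log n}\Big\}\Big).$$

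*The upper bounds are attained by learners that finish each task before seeing the next. The lower bounds also hold when queries on different tasks may be interleaved.*

Logarithms are binary. We fix $\delta=1/1000$ and absorb it in $O(\cdot)$. Repeating the strategy of Definition 1 a constant number of times gives an *amplified* strategy with error $\delta$ and $O(B)$ queries. We use three standard facts.

**Fact 1 (Change of measure).** Let $\mu,\mu'$ be the laws of a procedure's run in two environments, in which a query has answer means $a,a'\in[-1/2,1/2]$. By the chain rule, the divergence in nats satisfies

$$D=\mathrm{KL}(\mu\|\mu')\le2\,\mathbb E_\mu\sum_{\text{queries}}(a-a')^2 .$$

For $f\in[0,1]$, Pinsker's inequality gives $|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\sqrt{D/2}$. Also,

$$\mathbb E_\mu f\le2\mathbb E_{\mu'}f+2D,\qquad \mathbb E_{\mu'}f\le2\mathbb E_\mu f+2D,\tag{1}$$

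because $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$ and $\sum(\sqrt\mu-\sqrt{\mu'})^2\le D$. Finally, an answer of bias $\theta$ carries at most $\theta^2$ bits about the target.

**Fact 2 (Voting and simulation).** A majority vote over $O(\theta^{-2}\log(1/\eta))$ answers of bias at least $\theta$ errs with probability at most $\eta$. For odd $m$, the majority of $m$ answers of bias $\theta'$ has bias at least $\min\{1/2,c\theta'\sqrt m\}$, where $c>0$ is a constant. A bias can be lowered by mixing in fair coins. Hence, for known $\theta,\theta'$, an answer of bias $\theta$ can be simulated exactly from $O(1+(\theta/\theta')^2)$ answers of bias $\theta'$.

**Fact 3 (Noisy binary search [8]).** If each comparison errs independently with probability $1/4$, one of $m$ ordered positions can be found with error $\eta$ using $O(\log(m/\eta))$ comparisons.

## 3 NOISY SEARCH ON TREES

In a tree we identify each non-root node with the edge to its parent. A query then asks on which side of an edge the target lies. A tree is *$A$-light* if $\sum_{e\ni v}\theta_e^{-2}\le A$ at every node $v$. Its degrees are then at most $A/4$.

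### 3.1 Skeletons

Given node weights of total $W$ and a threshold $w$, some set of at most $W/w$ nodes, a *separator*, leaves only components of weight at most $w$. To find it, repeatedly cut a lowest node whose remaining subtree weighs more than $w$.

The following construction is from Cicalese et al. [1]. A nonempty node set $S$ is *closed* if it contains every node that has degree at least three in the minimal subtree spanning $S$. That subtree splits into paths between consecutive nodes of $S$, called *segments*. The closure of $j+1$ nodes has at most $2j$ segments.

Replacing each segment by one edge gives the *skeleton* $K_S$. We write $\theta^*_P$ for the largest bias on segment $P$. The *region* $R_S(v)$ of $v\in S$ consists of $v$ and the components of $H-S$ adjacent to $v$. Each node lies in at most two regions.

Suppose one edge is chosen on each segment. Deleting the chosen edges leaves one node of $S$ in each part. Let $\pi_S(t)$ be the one in the part of $t$. Then $t\in R_S(\pi_S(t))$, and the targets $t$ and $\pi_S(t)$ give the same answers on the chosen edges.

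**Lemma 1.** *Let $H$ be a tree with $\mathrm{OPT}(H,\theta)\le B$.*

*(a) $H$ is $7B$-light.*

*(b) For $y\ge3$, every path with at least $2^y$ edges has an edge with $\theta_e^2\ge y/(2B)$.*

*(c) $\mathrm{OPT}(K_S,\theta^*)\le B$ for every closed $S$.*

*Proof.* (a) The two endpoints of an edge $e\ni v$ give different answers only on $e$, and their runs have total variation distance at least $0.8$. Let $N_e$ count the queries to $e$ when the target is $v$. Fact 1 gives $1.28\le8\theta_e^2\,\mathbb EN_e$. Sum over $e\ni v$.

(b) Draw the target uniformly from the path. Only edges of the path are informative, so Fano's inequality gives $B\max_e\theta_e^2\ge0.9y-1\ge y/2$.

(c) For targets in $S$, an edge of a segment can be simulated from the best edge of that segment by lowering the bias. Every other edge has a known true answer. □

### 3.2 Three Routines

These routines use only the stated parameters and do not need $\theta$.

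**Lemma 2 (Tournament).** *Suppose a list of $\ell$ nodes contains the target, and any two distinct entries are separated by a known edge with $\theta_e^{-2}\le A$. Then $O(\ell A)$ queries find the target with error $\delta$.*

*Proof.* Play a knockout tournament, as in [8]. Decide each match of round $j\ge1$ by a vote with error $\delta2^{-j}$. The cost is $\sum_jO(\ell2^{-j}jA)=O(\ell A)$. □

**Lemma 3 (Star test).** *Let some edges $e$ at a node $v$ have guesses $a_e\ge1$ with $\sum a_e\le A$. A test with $O(A)$ queries does the following with error $\delta$. If the target is $v$, it returns $v$. If the target lies beyond one of these edges $e$ and $\theta_e^{-2}\le a_e$, it returns $e$.*

*Proof.* Orient the answers so that $+1$ means "beyond $e$". Give $e$ up to $J_e=1+\lceil\log(A/a_e)\rceil$ trials, stopping at its first failure. Trial $j$ takes $\Theta(ja_e)$ answers and passes if their average exceeds $a_e^{-1/2}/2$. By Hoeffding's inequality, it errs with probability at most $\delta4^{-j}$ if the mean is nonpositive or at least $a_e^{-1/2}$. Return an edge that passes all its trials, or $v$ if there is none.

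The correct edge fails with probability at most $\delta/3$. Some wrong edge passes with probability at most $\sum_e\delta4^{-J_e}\le\delta/4$. Each wrong edge costs $O(a_e)$ in expectation, and the correct one costs $O(a_eJ_e^2)=O(A)$. By Markov's inequality, stopping after $O(A)$ queries adds at most $\delta/3$ to the error. □

**Lemma 4 (Blind search).** *If the target lies in a given $A$-light subtree with $m$ nodes, then $O(A\log(2m))$ queries find it with error $\delta$.*

*Proof.* We keep weights and a candidate list, following [5]. All weights start at 1. While the total weight $W$ is positive, a round does the following.

1. Choose a node $v$ whose branches each weigh at most $W/2$. List $v$ and set its weight to zero.
2. For each edge $e$ at $v$ with branch weight $w_e>0$, take $m_e=\lceil360Aw_e/W\rceil$ answers, oriented as in Lemma 3. Halve the weights in the branch if their sum is at most $-3\sqrt{m_e}$.

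A round costs $O(A)$. Suppose the target $t$ is unlisted and $v\ne t$. Its branch is halved with probability at most $e^{-9/2}<0.02$. Any other branch with $m_e\theta_e^2\ge36$ is halved with probability at least $0.98$. A branch with $m_e\theta_e^2<36$ has $w_e<W\theta_e^{-2}/(10A)$, so such branches weigh at most $W/10$ in total.

Thus the expected weight removed outside the target's branch is at least $0.49\cdot0.4W$, independently of what happens to that branch. The expectation of $\mathbf 1\{t\text{ unlisted}\}\,W/w(t)$ therefore shrinks by a factor of $0.81\cdot1.02<0.83$ or better in each round. This quantity starts at $m$ and is at least 1 while $t$ is unlisted. After $O(\log(2m))$ rounds, $t$ is listed with probability at least $1-\delta/2$. Finish with Lemma 2, run with error $\delta/2$. □

## 4 ONLINE ESTIMATION

Both procedures in this section query a single task and use only absolute values of sample means. The law of their output therefore does not depend on that task's target.

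### 4.1 Calibration

**Lemma 5 (Calibration).** *Fix a hierarchy, a set $F$ of $N$ nodes, a prior, a budget $b$, and a loss in $[0,1]$ that depends on the target and on an output from a finite set. Let $\Lambda^*$ be the least expected loss under $\theta$ of a strategy making at most $b$ queries to $F$. Without knowing $\theta$, one can use $O(Nb)$ queries to produce such a strategy with expected loss at most $\Lambda^*+\delta$.*

*Proof.* Let $M=\lceil16b/\delta^2\rceil$. The level-$j$ estimate $\hat\theta_{q,j}$ is the absolute value of the mean of $2^jM$ fresh answers at $q$, capped at $1/2$. Its squared error $\xi_{q,j}$ has expectation at most $2^{-j}/M$.

Node $q$ has a counter $U_q$, initially $b$, and its level is $\lfloor\log(U_q/b)\rfloor$. An estimate is drawn when its level is first used. Run $N$ rounds. In round $i$:

1. Compute the best $b$-query strategy $\mathcal A_i$ for the prior and the current estimates.
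2. Compute its expected number $u_{i,q}$ of queries to each $q$ *under those estimates*, and add $u_{i,q}$ to $U_q$.

Output $\mathcal A_i$ for a uniformly random $i$.

The counters end with $\sum_qU_q\le2Nb$. Hence at most $2N$ pairs $(q,j)$ are used, and at most $\sum_q2MU_q/b\le4NM$ queries are made.

Let $\mathcal A^*$ be optimal under $\theta$, with expected query counts $u^*_q$. Let $j(i,q)$ be the level of $q$ in round $i$. Apply Fact 1 to $\mathcal A_i$, use its optimality for the estimates, and apply Fact 1 to $\mathcal A^*$. This bounds the true loss of $\mathcal A_i$ by

$$\Lambda^*+\Big(\sum_qu_{i,q}\,\xi_{q,j(i,q)}\Big)^{1/2}+\Big(\sum_qu^*_q\max_j\xi_{q,j}\Big)^{1/2}.$$

The last sum has expectation at most $2b/M$.

For the first sum, the counter of $q$ grows by at most $2^{j+1}b$ during level $j$. Whether the pair $(q,j)$ is used is decided before its estimate is drawn. Summing over rounds therefore gives expectation at most $2N\cdot2b/M$. By Jensen's inequality, the expected excess loss is at most $(2+\sqrt2)\sqrt{b/M}\le\delta$. □

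### 4.2 Scanning

The next procedure is median elimination [6]. We need a second-moment guarantee for it.

**Lemma 6 (Scan).** *Given $L$ edges and an integer $m\ge1$, $O(Lm)$ queries select an edge whose bias is below the best by an amount $\Delta$ with $\mathbb E\Delta^2=O(1/m)$.*

*Proof.* In round $j\ge0$, query each survivor $m_j=\lceil m(3/2)^j\rceil$ times. Keep the half (rounded up) with the largest absolute sample means, until one edge remains. The cost is $O(Lm)$.

If the best surviving bias drops by more than $s$ in round $j$, then the best edge, or at least half of the edges, had estimation error at least $s/2$. By Hoeffding's and Markov's inequalities, this has probability at most $6e^{-m_js^2/8}$. The drop thus has $L^2$ norm $O(m_j^{-1/2})$. Sum over $j$. □

## 5 THE LEARNERS

Every learner does its estimation during the first task and then solves all tasks with the resulting strategy. By Section 4, this strategy is independent of all the targets.

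**DAGs.** Apply Lemma 5 to all nodes, with the 0–1 loss and $b=O(B)$. The error per task is at most $2\delta$, and the total cost is $O((n+T)B)$. Hence $\rho_{\rm DAG}=O(k)$.

On trees we can afford to calibrate only $O(T)$ edges. We select a set $F$ of this size and show that an *informed* strategy restricted to $F$ nearly locates the target. Lemma 5 then learns a strategy that is almost as good.

### 5.1 The Coarse Step

Fix an integer $x\ge256$ and a real $r\ge1$. Let $S_1$ be the closure of the root and a separator whose components have at most $k2^x$ nodes. It has $O(n/(k2^x))$ segments, which we call *coarse*.

From each coarse segment, put into $F_1$ its first $2^x$ edges (all of them if it is shorter). If $B\ge r$, also add the edge selected by a scan of the segment with $m=\lceil B/r\rceil$. Then $|F_1|=O(n/k)$, and the scans cost $O(nB/r)$.

**Lemma 7.** *On each coarse segment $P$, choose any edge whose bias is at least the largest bias $\varphi_P$ in $F_1\cap P$. For each target $t$, an informed strategy finds $\pi_{S_1}(t)$ using $O((1+r/x)B)$ queries to the chosen edges. Its error, averaged over the scans, is at most $2\delta$.*

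*Proof.* If $P$ has fewer than $2^x$ edges, then $\varphi_P=\theta^*_P$. Otherwise $\varphi_P^2\ge x/(2B)$ by Lemma 1(b). Also $\theta^*_P\le\varphi_P+\Delta$ with $\mathbb E\Delta^2=O(r/B)$, by Lemma 6 if $B\ge r$ and trivially otherwise. Hence

$$\mathbb E(\theta^*_P/\varphi_P)^2\le2+4B\,\mathbb E\Delta^2/x=O(1+r/x).$$

Use Fact 2 to simulate the amplified strategy for $(K_{S_1},\theta^*)$ given by Lemma 1(c). For each fixed skeleton target, its expected query counts do not depend on the scans. The node $\pi_{S_1}(t)$ is one of at most two nodes determined by $t$. The expected cost is therefore $O((1+r/x)B)$. Truncating by Markov's inequality adds error $\delta$. □

### 5.2 The Fine Step

**Lemma 8.** *Let a tree $K$ have biases $\varphi\le\theta^*$, with $\mathrm{OPT}(K,\theta^*)\le B$ and $(K,\varphi)$ $7B$-light. Let $y\ge256$, and suppose each edge either is* strong*, meaning $\varphi_e^2\ge y/(2B)$, or has $\varphi_e=\theta^*_e$. With answers of bias $\varphi$, an informed strategy finds a target in a given $m$-node subtree with error $7\delta$ and $O(B(1+\log m/\log y))$ queries.*

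*Proof.* Let $s=\lfloor\sqrt y\rfloor\ge16$, and give each node of the subtree weight 1. In each round, take a closed set $S$ with at most $2s$ segments whose components weigh at most $W/s$, where $W$ is the total weight.

On each segment that has a strong edge, choose such an edge and vote on it with error $\delta/(2s)$. The existence of a strong edge implies $B\ge2y$, so these votes cost $O(s(B/y)\log s)=O(B)$. On every other segment $\varphi=\theta^*$, and we choose its best edge.

Now run the amplified strategy for $(K_S,\theta^*)$, simulating the voted segments at no cost. This gives $v=\pi_S(t)$ with error $2\delta$. List $v$, and run the star test with $a_e=\varphi_e^{-2}$ on the edges from $v$ into its region. If the test returns an edge, multiply the weights of the component it enters by $s$.

A round costs $O(B)$ and at most doubles $W$. Except with probability $3\delta$, it lists $t$ or multiplies $w(t)$ by $s$. Run $\nu=1+\lceil4\log m/\log s\rceil$ rounds. By Markov's inequality, more than half succeed except with probability $6\delta$. If $t$ were then unlisted, we would have $s^{\nu/2}\le m2^\nu\le ms^{\nu/4}$, contradicting the choice of $\nu$. Finish with Lemma 2. □

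### 5.3 Trees

Fix an integer $y$ with $256\le y\le x$. Let $S_2$ be the closure of $S_1$ and a separator whose components have at most $k2^y$ nodes. It has $O(n/(k2^y))$ segments, which we call *fine*. Let $F$ consist of $F_1$ together with the first $2^y$ edges and the last edge of every fine segment. Then $|F|=O(n/k)=O(T)$.

**An informed strategy on $F$.** Choose the best edge of $F$ on each fine segment, and let $\varphi$ denote the resulting biases on $K=K_{S_2}$. Lemma 1 gives all the hypotheses of Lemma 8. Lightness holds because $F$ contains both end edges of each fine segment.

On each coarse segment, choose the best of the chosen fine edges. No chosen edge separates $t$ from $t'=\pi_{S_2}(t)$. So Lemma 7 finds $v=\pi_{S_1}(t')$.

A star test at $v$ in $K$, with $a_e=\varphi_e^{-2}$, either identifies $t'=v$ or places $t'$ in a component of $K-S_1$. This component has at most $k2^x$ nodes, and Lemma 8 finds $t'$ in it. The total error is at most $10\delta$, and the budget is

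$$b=O\Big(B\Big(1+\frac rx+\frac{x+\log k}{\log y}\Big)\Big).$$

**The learner.** Apply Lemma 5 to $F$ with outputs $v\in S_2$ and loss $\mathbf 1\{t\notin R_{S_2}(v)\}$. This costs $O(Tb)$ and gives a strategy with error at most $11\delta$.

On each task, run this strategy to get $v$. For each edge $e$ from $v$ into a component $C_e$ of $H-S_2$, set

$$a_e=1+\frac{7B}{\delta}\cdot\frac{p(C_e)}{p(R_{S_2}(v))},$$

reading $0/0$ as $0$. By Lemma 1(a), $\sum a_e=O(B)$, and the components with $\theta_e^{-2}>a_e$ have total prior mass at most $\delta\,p(R_{S_2}(v))$. Summed over all $v$, these exceptional components have mass at most $2\delta$.

Run the star test with these guesses. If it returns an edge $e$, run blind search in $C_e$, at cost $O(B(y+\log k))$. The total error is at most $15\delta$, so the learner is valid.

**Cost.** Including the scans, the price is

$$O\Big(\frac kr+\frac rx+\frac{x}{\log y}+y+\log k\Big).$$

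Take $y=\max\{256,\lceil\sqrt x\rceil\}$, so that $x/\log y+y=O(x/\log x)$. We use two choices of $x$.

- With $x=256+\lceil k^{1/3}\log^{2/3}k\rceil$ and $r=\sqrt{kx}$, the price is $O((k/\log k)^{1/3}+\log k)$.
- With $x=256+\lceil\log n\rceil$, the set $S_1$ is just the root. There are no scans and no coarse step, so both terms in $r$ vanish. The price is $O(\log n/\log\log n+\log k)$.

The better of the two gives the tree upper bound.

### 5.4 Chains

Let $r=k$. Let $x$ and $y$ be the least powers of two with $x\ge256+k$ and $y\ge256+\log k$. For each power of two $z\in[y,x]$, split the chain into blocks of $\lceil k\rceil4^z$ edges. Call the first $2^z$ edges of each complete block a *$z$-window*. Let $F$ consist of $F_1$ and all windows. Then $|F|=O(n/k)$.

By Lemma 7, an informed strategy uses $O(B)$ queries to confine the target to an interval of $O(k2^x)$ nodes. It then processes $z=x,x/2,\dots,y$.

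Before step $z$, the interval has $O(k16^z)=2^{O(z)}$ nodes. By Lemma 1(b) and Fact 2, $O(B/z)$ queries to the best edge of a $z$-window simulate a comparison with error $1/4$. Apply Fact 3, with error $\delta2^{-z}$, to those best edges that lie in the interval. This costs $O(B)$ and leaves an interval of $O(k4^z)$ nodes.

After $O(\log k)$ steps, the interval has $k^{O(1)}$ nodes, and the total error is at most $3\delta$. The learner applies Lemma 5 with such intervals as outputs and finishes each task by blind search. The scans cost $O(TB)$ and everything else costs $O(TB\log k)$. Hence $\rho_{\rm chain}=O(\log k)$.

## 6 LOWER BOUNDS

A two-node chain with a uniform prior and bias $1/2$ gives price $\Omega(1)$, since a task that receives no query is solved with probability only $1/2$. We may therefore assume that the claimed bound exceeds a large constant. In particular, $k=n/T$.

Each construction draws $\theta$ at random, with $\mathrm{OPT}(H,\theta)\le B$ always. Suppose a valid learner has expected cost at most $Q/100$ for every such $\theta$. Stop it after $Q$ queries. It then has accuracy at least $0.89$ and makes at most $Q$ queries in *every* environment. We bound $Q$ from below.

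Write $N_q$ for the number of queries to $q$ over all tasks, and put $N_P=\sum_{q\in P}N_q$.

### 6.1 Two Lemmas

The first lemma bounds the use a learner can make of a hidden easy node.

**Lemma 9 (Needle).** *Fix the targets, a bias vector, a set $P$ of $L$ nodes, and $\sigma\in(0,1/2]$. Choose a* needle *$J\in P$ uniformly and replace $\theta_J$ by $\max\{\theta_J,\sigma\}$. Then*

$$\mathbb E\min\{1,\sigma^2N_J\}\le40\sigma^2\,\mathbb EN_P/L .$$

*Proof.* The case $L=1$ is trivial. Otherwise let $\kappa=\lfloor L/(8\sigma^2)\rfloor\ge L/(16\sigma^2)$. Stop the learner after its $\kappa$-th query to $P$, and mark the counts of the stopped run with primes.

Let $\mathbb E_0$ refer to the environment with no needle. Averaged over $J$, the divergence from that environment to the one with needle $J$ is

$$\bar D\le2\sigma^2\,\mathbb E_0N'_P/L\le\mathbb E_0N'_P/(4\kappa).$$

Inequality (1) for $f=N'_P/\kappa$ gives $\mathbb E_0N'_P\le2\mathbb EN_P+\frac12\mathbb E_0N'_P$. Hence $\mathbb E_0N'_P\le4\mathbb EN_P$. Applying (1) again,

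$$\mathbb E\min\{1,\sigma^2N'_J\}\le2\sigma^2\,\mathbb E_0N'_P/L+2\bar D\le24\sigma^2\,\mathbb EN_P/L .$$

Finally, $\Pr(N'_J\ne N_J)\le\Pr(N_P>\kappa)\le16\sigma^2\,\mathbb EN_P/L$. □

**Lemma 10 (Switching a target).** *Fix $\theta$ and the targets of all tasks except $\tau$. For two possible targets $u,t$ of $\tau$, let $\mathcal E$ be the sum of $\theta_q^2$ over the queries of task $\tau$ with $z_q(u)\ne z_q(t)$. Every event $A$ of the run satisfies*

$$\Pr\nolimits_t(A)\le2\Pr\nolimits_u(A)+22\,\mathbb E_u\min\{1,\mathcal E\}.$$

*Proof.* Stop as soon as $\mathcal E\ge1$. The stopped sum is at most $\frac54\min\{1,\mathcal E\}$, so the stopped runs have divergence $D\le10\,\mathbb E_u\min\{1,\mathcal E\}$. Apply (1) to the event that the run is stopped or $A$ occurs, and use $\Pr_u(\text{stopped})\le\mathbb E_u\min\{1,\mathcal E\}$. □

### 6.2 Chains

Let $I=\lceil\log\log n\rceil$ and $b=2^{I+2}=\Theta(\log n)$. Put $\sigma_i^2=2^i/b$ for $0\le i\le I$. Take a chain with $n'$ edges, where $n/2\le n'<n$ and $4^I$ divides $n'$.

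For each level $i$, split the edges into blocks of $4^i$ and choose an independent uniform needle in each block. Every edge is a level-0 needle. An edge has bias $\sigma_i$, where $i$ is the highest level at which it is a needle.

**Informed cost.** The level-$I$ needles have bias $1/2$. By Fact 3, $O(\log n)$ queries locate the target among them. Then process $i=I-1,\dots,0$. The current interval meets at most two blocks of level $i+1$, so it contains at most eight level-$i$ needles. Vote on each with error $\delta2^{-i}$. The total cost is $O(\log n+\sum_i(i+1)b2^{-i})$, so we may take $B=\Theta(b)$.

**The learner's cost.** Let $Z=\sum_e\min\{1,\theta_e^2N_e\}$. Apply Lemma 9 to each block, conditioning on the targets and all other needles. This gives

$$\mathbb EZ\le40\sum_i\sigma_i^24^{-i}Q\le80Q/b.\tag{2}$$

Take $100T$ disjoint *cells* of $g=\lfloor n'/(100T)\rfloor=\Omega(k)$ consecutive nodes, and let $p$ be uniform on their union. A task is *isolated* if no other target lies in its cell. This has probability at least $0.99$, so the expected number of tasks that are isolated and correctly solved is at least $0.88T$.

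Condition on $\theta$ and on the cells of all targets. For an isolated task $\tau$, condition also on the other targets. Only the queries of $\tau$ inside its cell are then informative.

For the analysis, reveal the true answer on an edge $e$ once $\tau$ has queried it at least $\theta_e^{-2}$ times. The earlier answers carry at most $\theta_e^2$ bits each, the revelation carries at most one bit, and later answers carry none. So the information about the target is at most

$$3\sum_{e\text{ in the cell}}\mathbb E\min\{1,\theta_e^2N_e\}.$$

By Fano's inequality, it is at least $\Pr(\text{correct})\log g-1$. Isolated tasks have disjoint cells, so summing gives $3\,\mathbb EZ\ge0.88T\log g-T$. With (2), we obtain $Q=\Omega(TB\log k)$.

For $T=1$, this gives $B=\Theta(\log n)$ and $Q=\Omega(\log^2n)$, as claimed in Example 1. Lemma 4 matches this bound.

### 6.3 Trees

Chains are trees, so only the second term of the tree bound remains. Choose an integer $h\ge100$ and $d=\lceil h\log h\rceil$ with

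$$h^2d\le n/T,\qquad 1+h^2d^h\le n,\qquad h=\Theta\Big(\min\Big\{\Big(\frac k{\log k}\Big)^{1/3},\frac{\log n}{\log\log n}\Big\}\Big).$$

Start with a complete $d$-ary tree of height $h$, and call its nodes *junctions*. Replace each edge at level $i\in\{1,\dots,h\}$, counted from the top, by a path of $L_i=hd^{h-i}$ edges. The result has $1+h^2d^h$ nodes.

Take $G=\lfloor n/(1+h^2d^h)\rfloor\ge n/(4h^2d^h)$ copies, and join their roots in a chain with bias $1/2$. Let $b=\max\{4dh,\lceil\log n\rceil\}$. Each replacement path has one independent uniform needle of squared bias $\sigma^2=dh/b$. Its other edges have squared bias $d/b$. The prior is uniform on the leaves.

**Informed cost.** Fact 3 finds the target's copy with $O(\log n)$ queries. Choose the needles as the edges of the skeleton on this copy's junctions, and let $\pi(t)$ be the corresponding projection.

Starting at the copy's root, perform $2h$ star tests, each on the needles at the current junction. Move along the returned edge, if there is one. Each test costs $O(d/\sigma^2)=O(b/h)$. Except with probability $4\delta$, at most $h/2$ tests fail, and then the walk visits $\pi(t)$. A tournament among the visited junctions finds it.

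A star test on the at most $d+1$ incident edges, with $a_e=b/d$, then identifies the target or its path. Blind search on that path costs $O((b/d)\log L_1)=O(b)$, because $\log L_1=O(h\log h)$. We may therefore take $B=\Theta(b)$.

**Each level requires work.** Fix a task $\tau$ and a level $i$. Let $u$ be the junction at depth $i-1$ above its target. Define

$$Y_{\tau,i}=\frac1d\sum_P\min\{1,\mathcal E_{\tau,P}\}+\sum_{j>i}d^{\,i-j-1}\sigma^2N_{\tau,j}.$$

Here $P$ ranges over the $d$ paths leaving $u$ downward. The quantity $\mathcal E_{\tau,P}$ is the sum of squared biases over the queries of $\tau$ to $P$, and $N_{\tau,j}$ counts the queries of $\tau$ at level $j$.

Condition on $\theta$, $u$ and the other targets. The target $t$ is then a uniform leaf below $u$. A level-$j$ path below $u$ lies on the route from $u$ to $t$ with probability $d^{\,i-j-1}$. So, for any fixed transcript, the average over $t$ of the quantity $\min\{1,\mathcal E\}$ in Lemma 10 is at most $Y_{\tau,i}$.

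Abort the learner just before $Y_{\tau,i}$ would exceed $1/200$. Apply Lemma 10 to the aborted learner, comparing $t$ with the fictitious target $u$, and average over $t$. Under $u$ the output does not depend on $t$, so

$$\Pr(\tau\text{ is correct and }Y_{\tau,i}\le1/200)\le2/d+22/200\le0.13 .$$

Let $T_i=T/(Gd^{i-1})$, and note that $T_i\le4d^{h-i}$ because $h^2d\le n/T$. Call $u$ *crowded* if more than $1+100T_i$ targets lie below it. By Markov's inequality, this has probability at most $0.01$. Since $0.89-0.13-0.01=0.75$,

$$\sum_{\tau,i}\mathbb E\big[Y_{\tau,i}\mathbf 1\{u\text{ not crowded}\}\big]\ge0.75\,Th/200.\tag{3}$$

**The work is expensive.** For a path $P$ with needle $J$, put $X_P=\min\{1,\sigma^2N_J\}$. Then $\min\{1,\mathcal E_{\tau,P}\}$ is at most $X_P$ plus $d/b$ times the number of queries of $\tau$ to $P$. The left side of (3) thus splits into three parts.

- The terms with factor $d/b$ contribute at most $Q/b$.
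- The terms with $j>i$ contribute at most $2\sigma^2Q/d^2\le2Q/b$.
- For a level-$i$ path $P$, the term $X_P$ is counted by at most $1+100T_i\le401L_i/h$ tasks. By Lemma 9, these terms contribute at most $\frac1d\cdot\frac{401}h\cdot40\sigma^2Q=O(Q/b)$.

Comparing with (3) gives $Q=\Omega(TBh)$.

### 6.4 DAGs

Let $m=\lfloor\log(n-2)\rfloor$. The root has children $a_1,\dots,a_m$. For each $I\subseteq\{1,\dots,m\}$ with $|I|\ge2$, add a node $q_I$ whose parents are the $a_i$ with $i\in I$. Add a node $u$ as a child of every $a_i$. Add a node $t$ as a child of $u$ and of every $q_I$. There are $2^m+2$ nodes.

The root, the $a_i$ and $u$ have bias $1/2$. One uniform needle $J$ among the $L=2^m-m-1=\Omega(n)$ nodes $q_I$ has bias $\sigma=1/m$. All other nodes have squared bias $\sigma^2/n$.

Votes on the $a_i$, on $u$ and on the needle identify any target. We may therefore take $B=\Theta(m^2)$.

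Let $p$ be uniform on $\{u,t\}$, and choose a task with accuracy at least $0.89$. Apply Lemma 10 in both directions and average. This gives $0.89\le2\cdot0.11+22\,\mathbb E\min\{1,\mathcal E\}$. The two targets differ only on $t$ and the nodes $q_I$, so Lemma 9 yields

$$0.03\le\sigma^2Q/n+40\sigma^2Q/L .$$

Hence $Q=\Omega(nB)=\Omega(TBk)$. This completes the proof of Theorem 1. □

## 7 RELATED WORK

### 7.1 Interactive Graph Search

Tao et al. [16] introduced IGS with a perfect oracle, and Cong et al. [2] added known node-dependent noise. Linghu et al. [12] estimate the noise online with the expertise–difficulty model of Whitehill et al. [17]. Their guarantee requires sufficiently many accumulated interactions and depends on the worst error rate. Theorem 1 holds for every $T$ and compares against the best informed strategy for the actual rates.

### 7.2 Noisy and Weighted Search

Search with a common error rate is well understood on chains and graphs [3, 5, 8]. Karp and Kleinberg [11] and Gretta and Price [9] allow unknown rates, but require monotone answer probabilities and seek an approximate crossing point. There $O(\varepsilon^{-2}\log n)$ queries suffice at tolerance $\varepsilon$ and constant confidence. Our rates are not monotone, and our benchmark may exploit scattered easy nodes.

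Tree search with known nonuniform costs is studied in [1, 4]. Our skeletons, and the recursion in Lemma 8, adapt the $O(\log n/\log\log n)$-approximation of Cicalese et al. [1]. In their setting that factor is not inherent, and [4] improves it. Section 6.3 shows that it is unavoidable for a learner over a wide range of $T$.

### 7.3 Learning Unknown Costs

The closest question we know is that of Nadimpalli, Qiao and Rubinfeld [15]. They evaluate a Boolean function on one input, where each variable is revealed once an unknown price has been paid. They prove competitive upper bounds and an $\Omega(\log n)$ lower bound for Tribes, and they suggest historical data as a further direction. We treat noisy search and obtain the tight dependence on the number of tasks.

The doubling counters in Lemma 5 follow optimistic reinforcement learning [10]. Lemma 9 and the DAG lower bound use the change-of-measure method of best-arm identification [13]. The simulation in Fact 2 is standard amplification, and general background on the information inequalities is in [14].

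## 8 DISCUSSION

**What the learner is told.** Some knowledge of scale is necessary. Without $B$, even one task on two nodes has an unbounded ratio, because finding the sign of an unknown bias incurs an iterated-logarithm factor [7]. Our upper bounds for many tasks also use the known prior, and the benchmark $B$ covers every target. Lemma 4 needs no prior.

**Scope.** The oracle's error rate stays below $1/2$ at every node, so we do not treat an adversarial majority. The lower bounds already hold for one worker of known expertise. They are worst-case and asymptotic, and they do not predict performance on a particular dataset.

**Computation.** Lemma 5 computes Bayes-optimal strategies, for which we give no efficient method. We leave open whether polynomial-time learners attain the same bounds on trees.

## 9 CONCLUSION

We determined, up to constant factors, the worst-case cost of learning node difficulties during noisy interactive graph search, given a known prior and a sufficient informed budget. In terms of $n/T$, the price is logarithmic on chains and linear on DAGs. On trees it passes through cube-root, plateau and logarithmic regimes. In all three classes, it is bounded exactly when the number of tasks is at least proportional to the size of the hierarchy.

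## REFERENCES

[1] F. Cicalese, B. Keszegh, B. Lidický, D. Pálvölgyi, and T. Valla. 2014. On the tree search problem with non-uniform costs. arXiv:1404.4504.

[2] Q. Cong, J. Tang, K. Han, Y. Huang, L. Chen, and Y. M. Chee. 2022. Noisy interactive graph search. In *KDD*. 231–240.

[3] D. Dereniowski, A. Łukasiewicz, and P. Uznański. 2025. Noisy (binary) searching: Simple, fast and correct. In *STACS*.

[4] D. Dereniowski, A. Kosowski, P. Uznański, and M. Zou. 2017. Approximation strategies for generalized binary search in weighted trees. arXiv:1702.08207.

[5] E. Emamjomeh-Zadeh, D. Kempe, and V. Singhal. 2016. Deterministic and probabilistic binary search in graphs. In *STOC*.

[6] E. Even-Dar, S. Mannor, and Y. Mansour. 2002. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*.

[7] R. H. Farrell. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35(1).

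[8] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. 1994. Computing with noisy information. *SIAM Journal on Computing* 23(5).

[9] L. Gretta and E. Price. 2023. Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.

[10] T. Jaksch, R. Ortner, and P. Auer. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

[11] R. M. Karp and R. Kleinberg. 2007. Noisy binary search and its applications. In *SODA*.

[12] H. Linghu, Q. Cong, L. Feng, L. Chen, and J. Tang. 2026. Noisy interactive graph search: An uncertainty-based approach with online modeling of latent expertise and difficulty. *PVLDB* 19(11), 3119–3132.

[13] S. Mannor and J. N. Tsitsiklis. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.

[14] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[15] S. Nadimpalli, M. Qiao, and R. Rubinfeld. 2025. No price tags? No problem: Query strategies for unpriced information. arXiv:2511.06170.

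[16] Y. Tao, Y. Li, and G. Li. 2019. Interactive graph search. In *SIGMOD*. 1393–1410.

[17] J. Whitehill, T. Wu, J. Bergsma, J. Movellan, and P. Ruvolo. 2009. Whose vote should count more: Optimal integration of labels from labelers of unknown expertise. In *NIPS*.
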